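# STRUCTURALLY STABLE DUALITY GAPS IN LINEAR 2-D CONTROL SYSTEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Linear optimal control problems for stable discrete two-dimensional (2-D) systems with mixed inequality constraints are considered in spaces of square-summable functions. States and controls have the same dimension $n$, and the data belong to a weighted space. For $n\ge2$ and every exponential decay rate of the weight, an open set of problems is constructed on which the primal and dual optima are attained and are different. No such set exists if the weight decays subexponentially, or if the dynamics is one-dimensional and decays faster than the weight. A scalar example with an equality constraint is also given.

## 1. Introduction

Dymkov (1997) treated constrained optimal control of 2-D systems as linear programming in a Hilbert space. His Theorem 3 asserts that an optimal process has a square-summable adjoint solution satisfying the complementary slackness conditions, so that the primal and dual values coincide. The proof uses the closedness of a sum of two closed cones, which is not automatic.

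Without a closedness or transversality condition, an infinite linear program may have a duality gap (Duffin, 1956; Kretschmer, 1961; Anderson and Nash, 1987; Romeijn *et al.*, 1992). The behaviour of Gale's classical example under changes of the data was studied by Zălinescu (2022) and Khanh *et al.* (2026). In finite-dimensional conic programming gaps are exceptional, since strong duality holds for generic data (Schurr *et al.*, 2007; Dür *et al.*, 2017). One might therefore hope that the 2-D duality relation holds at least generically.

We show that it does not, and find the threshold. Let the cones be orthants, let states and controls lie in $\mathbb R^n$, and let the data be bounded by multiples of a weight $\omega_{t+s}$ with $\omega_{k+1}/\omega_k\to\rho\in(0,1]$. The stability condition (8) below is assumed throughout.

- If $\rho<1$ and $n\ge2$, there is an open set of matrices and data on which the admissible set is compact, both problems are strictly feasible and solvable, and their values differ. Multipliers growing at any exponential rate below $1/\rho$ do not close the gap, and this rate is sharp (Theorem 1 and Proposition 1).
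- If $\rho=1$, or if the coupling matrix $A$ vanishes, then for fixed $A$ the problems with a finite positive gap form a meagre set (Theorem 2).

We know of no earlier structurally stable gap for time-invariant systems with polyhedral constraints. The construction borrows the idea of a Ponzi scheme from economics and that of convective instability from wave theory. The case $A=0$ uses the familiar device of closing an almost recurrent orbit.

The standing assumptions at the beginning of Section 2 of (Dymkov, 1997) were missing from the copy available to us, and nothing below uses them. Our conclusion about that paper's Theorem 3 is that any hypotheses under which it holds must exclude the whole open set constructed here.

## 2. Problem Formulation and the Adjoint System

Inequalities between vectors or matrices are entrywise, $|\cdot|$ is the Euclidean norm, and $*$ denotes transposition. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. Sums without a range are taken over $\mathbb Z_+^2$ or $\mathbb Z_+$. The letters $c,C$ denote positive constants.

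The primal problem is to maximize

$$J=\sum\langle p,x\rangle+\sum\langle q,\varphi\rangle \tag{1}$$

over the square-summable $\mathbb R^n$-valued solutions to

$$x(t+1,s)=Ax(t,s+1)+Dx(t,s)+Bu(t,s),\qquad x(0,s)=\varphi(s) \tag{2}$$

$$Qx+Gu\ge b,\qquad u\ge0,\qquad \varphi\ge0 \tag{3}$$

Such solutions are called admissible processes. The dual problem is to minimize $r(v)=-\sum\langle b,v\rangle$ over the square-summable solutions to

$$y(t-1,s)=A^*y(t,s-1)+D^*y(t,s)+Q^*v(t,s)+p(t,s),\qquad (t,s)\in\mathbb Z_+^2 \tag{4}$$

$$v\ge0,\qquad w:=-B^*y-G^*v\ge0,\qquad \psi+q\le0 \tag{5}$$

where $y(t,-1)=0$ and $\psi(s)=y(-1,s)$. The signs are those of (Dymkov, 1997, eqns. (18)–(20)). Summation by parts gives

$$r(v)-J=\sum\langle v,Qx+Gu-b\rangle+\sum\langle w,u\rangle-\sum\langle\psi+q,\varphi\rangle \tag{6}$$

whenever the series involved converge absolutely. Every term on the right is nonnegative, and complementary slackness means that all of them vanish. Denote the optimal values by $J_{\rm opt}$ and $r_{\rm opt}$. A problem *has a gap* if it and its dual are feasible and $J_{\rm opt}<r_{\rm opt}$.

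Fix positive numbers $\omega_k$ with $\sum(k+1)\omega_k^2<\infty$ and $\omega_{k+1}/\omega_k\to\rho\in(0,1]$. For any $0<\rho_0<\rho<\rho_1$ we have

$$c\rho_0^j\le\omega_{k+j}/\omega_k\le C\rho_1^j,\qquad j,k\in\mathbb Z_+ \tag{7}$$

Put $\omega(t,s)=\omega_{t+s}$, and let $X_\omega$ be the Banach space of functions with $\|f\|_\omega=\sup|f|/\omega<\infty$. Functions of $s$ alone are compared with $\omega_s$.

Let $\mathcal P$ be the set of problems $\Pi=(A,D,B,Q,G,b,p,q)$ with $b,p,q\in X_\omega$ and

$$\|A\|+\|D\|/\rho<1 \tag{8}$$

It carries the product norm topology. The slice on which $A$ is fixed is denoted by $\mathcal P_A$.

For $\rho=1$, condition (8) is Dymkov's stability condition. In general it makes $(\varphi,u)\mapsto x$ a bounded operator on $X_\omega$, depending continuously on the matrices. Indeed, when (2) is iterated, a factor $A$ preserves $t+s$ and a factor $D$ changes it by one. By (7), the resulting series is dominated by $C\sum_j(\|A\|+\|D\|/\rho_0)^j$, which converges for $\rho_0$ near $\rho$.

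## 3. Exponentially Decaying Data

### 3.1. The Construction

Let $n\ge2$, $\rho<\zeta<1$ and $0<a<1$. Choose numbers such that

$$1-a\zeta<\lambda<1-a\rho,\qquad 1<\mu<\mu_1<\theta<\lambda+a\zeta$$

and then $\rho_1\in(\rho,\zeta)$ with $\kappa:=\lambda+a\rho_1<1$. Note that $\rho_1<\theta\rho_1<\kappa$. Put $\eta=(\mu-1)/5$. Multiplying the weight by a constant, we may assume that $\omega\le\eta/2$.

Introduce the rows

$$\ell=(-1,1,\dots,1),\qquad \tilde\ell=(-\mu,\lambda,\dots,\lambda)$$

We work in state coordinates in which the condition $\varphi\ge0$ reads

$$\varphi(s)\in K=\{x:\ x\ge0,\ \ell x\le0\}$$

The last condition in (5) then reads $-(\psi+q)\in K^*$, where $K^*$ is the dual cone. The substitution $x\mapsto(-\ell x,x_2,\dots,x_n)$ maps $K$ onto the orthant and restores the form (1)–(5). It does not change the matrices $aI$ and $0$, so (8) holds near the following problem in both coordinate systems.

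Write $Q_i,G_i$ for the rows of $Q,G$. The reference problem $\Pi^\circ$ has

$$A=aI,\quad D=0,\quad B=I,\quad Q_1=\tilde\ell,\quad G_1=-\ell,\quad Q_i=G_i=\mathbf 1^*\ \ (i\ge2)$$

and $b=-\omega\mathbf 1$, except that $b_1(0,0)=-3$ and $b_2(0,0)=1$.

Its cost is defined by prescribing a dual solution. Put

$$v^\circ(0,0)=\omega_0e_2,\qquad v^\circ(t,0)=\omega_te_1\ \ (t\ge1),\qquad v^\circ(t,s)=0\ \ (s\ge1)$$

Let $w^\circ=\omega\mathbf 1$, except that $w_1^\circ(t,0)=0$ for all $t$. Set $y^\circ=-w^\circ-G^*v^\circ$ and $\psi^\circ=0$. Define $p$ by (4), and let $q(s)=-\omega_s\mathbf 1$. By (7), these data belong to $X_\omega$.

One may view $x_1$ as a debt and the other coordinates as capital. The first constraint is a budget, and the second imposes a demand at the origin. The cheapest way to meet the demand is to borrow and never repay. Square summability forbids this, but the dual problem cannot detect the prohibition, because arbitrarily small amounts of capital at distant values of $s$ could grow faster than the debt.

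Let $\mathcal U$ consist of the problems in a small open neighbourhood of $\Pi^\circ$ which satisfy

$$A,D,B>0,\qquad \ell A<a\ell,\qquad \ell D+Q_1<\tilde\ell,\qquad \ell B+G_1<0 \tag{9}$$

This set is open, and it is nonempty however small the neighbourhood is. To see this, add $\varepsilon H$ to the reference matrices $A,D,B$, where $H>0$ and $\ell H<0$.

The neighbourhood will be reduced finitely many times below. From the outset we require that $B$ be invertible, that $G_{11}>0$, and that $Q_i,G_i>0$ for $i\ge2$. We also require $-2\omega\le b_i\le-\omega/2$, apart from the two exceptional entries.

### 3.2. Properties of the Primal and Adjoint Systems

**Lemma 1.** *For $\Pi\in\mathcal U$ the set of admissible processes is nonempty and compact in the $l^2$ norm. Its elements satisfy $|x|+|u|\le C\kappa^t\rho_1^s$.*

*Proof.* Take $\varphi=0$, $u(0,0)=2e_2$, and $u=0$ elsewhere. For $\Pi^\circ$ the mixed constraints at $(0,0)$ and $(1,0)$ hold strictly, so they hold nearby. For $t\ge2$ we have $|Qx(t,0)|\le C\|D\|^{t-1}\le\omega_t/2$ if $\|D\|$ is small. For $s\ge1$ we have $x=0$. Thus this process is admissible.

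Now take any admissible process and put $N=\ell x$. By (9), $x\ge0$. Multiply (2) by $\ell$ and add the nonnegative quantity $Q_1x+G_1u-b_1$ to the right-hand side. Using (9) again, we get

$$N(t+1,s)\le aN(t,s+1)+\tilde\ell x(t,s)+C_0\rho_1^{t+s} \tag{10}$$

Since $\tilde\ell x\le\lambda N$ and $N(0,s)\le0$, induction on $t$ gives

$$N(t,s)\le\frac{C_0}{\kappa-\rho_1}\,\rho_1^s(\kappa^t-\rho_1^t)$$

We also have $\tilde\ell x\le N-c|x|$ with $c=\min(\mu-1,1-\lambda)$. Insert this in (10) and sum over $t\ge\tau$. Square summability gives $N(t,s)\to0$ as $t\to\infty$, and hence

$$c\sum_{t\ge\tau}|x(t,s)|\le C\kappa^\tau\rho_1^s$$

The bound for $u$ follows from (2). The admissible set is closed and has a square-summable majorant, so it is compact. ■

**Lemma 2.** *For $\Pi\in\mathcal U$ the system (4), (5) has a solution $(\bar y,\bar v)$ in $X_\omega$ with the following property. Exactly one solution $(\bar x,\bar u)$ to (2), (3), with no restriction on growth, satisfies complementary slackness with it. This solution vanishes for $s\ge1$, is $O(\mu_1^t)$, and is not square-summable.*

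*Proof.* Put $F=D-Be_1Q_1/G_{11}$. For $\Pi^\circ$ this is $-e_1\tilde\ell$, which has spectral radius $\mu$. Hence $\|F^j\|\le C\mu_1^j$ uniformly near $\Pi^\circ$. Define

$$Y(t)=\sum_{j\ge0}F^{*j}p(t+1+j,0)$$

$$\nu_0=-\frac{\langle Be_1,Y(0)\rangle}{G_{21}},\qquad \nu_t=-\frac{\langle Be_1,Y(t)\rangle}{G_{11}}\quad(t\ge1)$$

Let $\bar v(0,0)=\nu_0e_2$, $\bar v(t,0)=\nu_te_1$ for $t\ge1$, and $\bar v=0$ for $s\ge1$. Since $\mu_1\rho_1<1$, the function $\bar v\in X_\omega$ depends continuously on $\Pi$. So does the corresponding solution $\bar y\in X_\omega$ to (4), because near $\Pi^\circ$ this is a fixed-point equation for a contraction of $X_\omega$.

For $t\ge1$ we have

$$Y(t-1)=F^*Y(t)+p(t,0)=D^*Y(t)+Q^*\bar v(t,0)+p(t,0)$$

Therefore $\bar y(t,0)=Y(t)$, and the choice of $\nu_t$ gives $\bar w_1(t,0)=0$ for all $t$.

For $\Pi^\circ$, the sequence $y^\circ(t,0)$ satisfies the same recursion with $F^*$ and is $O(\rho_1^t)$. It therefore equals $Y$, and $(\bar y,\bar v)=(y^\circ,v^\circ)$. By continuity in $X_\omega$, for all nearby problems we have $\nu_t>0$ and $\bar\psi+q<0$, and all entries of $\bar w$ other than $\bar w_1(t,0)$ are positive. In particular, (5) holds.

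Complementary slackness now forces $\bar\varphi=0$, $\bar u=0$ for $s\ge1$, and $\bar u(t,0)=\alpha_te_1$, where

$$\alpha_0=\frac{b_2(0,0)}{G_{21}},\qquad \alpha_t=\frac{b_1(t,0)-Q_1\bar x(t,0)}{G_{11}}\quad(t\ge1)$$

This determines a unique solution to (2). It vanishes for $s\ge1$. It is $O(\mu_1^t)$, because $\bar x(t+1,0)=F\bar x(t,0)+Be_1b_1(t,0)/G_{11}$ for $t\ge1$.

We claim that, for $t\ge1$, we have $\alpha_t>0$ and $\bar x(t,0)$ lies in

$$\Omega=\{x\ge0:\ x_1\ge1/2,\ \ x_2+\dots+x_n\le\eta x_1\}$$

The vector $\bar x(1,0)=\alpha_0Be_1$ is nonnegative and close to $e_1$, so it lies in $\Omega$. If $x=\bar x(t,0)\in\Omega$, then $|b_1(t,0)|\le\eta\le2\eta x_1$, and

$$\alpha':=b_1(t,0)-\tilde\ell x\ge(\mu-3\eta)x_1=(1+2\eta)x_1$$

Both $|\alpha_t-\alpha'|$ and $|\bar x(t+1,0)-\alpha'e_1|$ are at most $\varepsilon x_1$, where $\varepsilon$ is independent of $t$ and tends to zero with the size of the neighbourhood. Hence $\alpha_t>0$. The next state is nonnegative by (9), and it lies in $\Omega$ if $\varepsilon$ is small. This proves the claim.

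Consequently $\bar x\notin l^2$. Each mixed constraint not imposed as an equality has a nonnegative left-hand side and a negative right-hand side, so (3) holds. ■

The next lemma shows that every dual solution of moderate growth decays in $t$ faster than the debt grows.

**Lemma 3.** *Let $\Pi\in\mathcal U$, and let $(y,v)$ satisfy (4), (5) and*

$$\sum\zeta^{t+s}(|y|+|v|)<\infty \tag{11}$$

*Then $\sum\theta^t\zeta^s(|y|+|v|)<\infty$.*

*Proof.* Let $e=e_2+\delta\mathbf 1$ with $\delta>0$. For $\sigma\in\{\zeta,\theta\}$ put

$$u_\sigma=B^{-1}(\sigma I-\zeta A-D)e,\qquad z_\sigma=Qe+Gu_\sigma$$

For $\Pi^\circ$ we have $u_\sigma=(\sigma-a\zeta)e>0$. The first entry of $z_\sigma$ tends to $\lambda+a\zeta-\sigma>0$ as $\delta\to0$, and the others are positive. Fix a small $\delta$. Then $u_\sigma,z_\sigma>0$ for all problems near $\Pi^\circ$.

Put $S(t)=\sum_s\zeta^s\langle y(t-1,s),e\rangle$. From (4) and the definition of $w$ we obtain

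$$S(t)=\sigma S(t+1)+\sum_s\zeta^s\big[\langle w(t,s),u_\sigma\rangle+\langle v(t,s),z_\sigma\rangle+\langle p(t,s),e\rangle\big] \tag{12}$$

For $\sigma=\zeta$ this gives $S(t)\ge\zeta S(t+1)-C\rho_1^t$. By (11), $\zeta^jS(t+j)\to0$ as $j\to\infty$, so iteration yields $S(t)\ge-C\rho_1^t$.

Now take $\sigma=\theta$, multiply (12) by $\theta^t$, and sum over $t<T$. We get

$$c\sum_{t<T}\sum_s\theta^t\zeta^s(|w|+|v|)\le S(0)-\theta^TS(T)+C\sum_{t<T}(\theta\rho_1)^t$$

The right-hand side is bounded above, since $\theta\rho_1<1$. Finally, $y=-B^{*-1}(w+G^*v)$. ■

### 3.3. The Main Result for Exponential Weights

**Theorem 1.** *Let $n\ge2$ and $\rho<\zeta<1$. There is a nonempty open set $\mathcal U\subset\mathcal P$ on which the following statements hold.*

(i) *The admissible set is nonempty and compact, both problems have optimal solutions, and $J_{\rm opt}<r_{\rm opt}$.*

(ii) *Every solution to (4), (5) satisfying (11), whether square-summable or not, has $r(v)\ge r_{\rm opt}$. No such solution satisfies complementary slackness with an admissible process.*

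*For any $a\in(0,1)$, the set $\mathcal U$ can be chosen with $A$ arbitrarily close to $aI$.*

*Proof.* Let $(y,v)$ be as in (ii). By Lemma 3, identity (6) is valid for every solution to (2) with $|x|+|u|\le C\theta^t\zeta^s$. By Lemmas 1 and 2, this covers all admissible processes and also $(\bar x,\bar u)$. Applying (6) to the latter, first with $v$ and then with $\bar v$, gives

$$r(v)\ge J(\bar x)=r(\bar v)$$

All square-summable functions satisfy (11). Hence $\bar v$ is optimal, and the first assertion of (ii) follows.

A primal optimum exists by compactness. If its value were $r(\bar v)$, then by (6) it would satisfy complementary slackness with $(\bar y,\bar v)$. By Lemma 2 it would equal $(\bar x,\bar u)$, which is not square-summable. Thus $J_{\rm opt}<r_{\rm opt}$.

Finally, complementary slackness between $(y,v)$ and an admissible process would give $r(v)\le J_{\rm opt}<r_{\rm opt}$, which is impossible. ■

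From now on we return to the coordinates of Section 2.

**Remark 1.** Every problem in $\mathcal U$ has primal and dual feasible points at which all inequalities hold with a margin $\varepsilon\omega$. For the primal, let $(x',u')$ solve (2) with $u'=\omega\mathbf 1$ and $\varphi'=\omega\mathbf 1$. By openness, for small $\varepsilon$ there is an admissible process for the right-hand side $b+\varepsilon(\omega\mathbf 1-Qx'-Gu')$. Add $\varepsilon(x',u')$ to it. For the dual, prescribe $v'=w'=\omega\mathbf 1$ and $\psi'=-\omega\mathbf 1$, compute $y'$ and $p'$ from (5) and (4), and argue in the same way with the cost $p-\varepsilon p'$.

A standard argument shows that the range $\zeta>\rho$ in Theorem 1 cannot be enlarged to any $\zeta<\rho$.

**Proposition 1.** *Let $B$ be invertible, and let some admissible process satisfy (3) with a margin $\varepsilon\omega$. Then every optimal process satisfies complementary slackness with a solution to (4), (5) such that $\sum\omega(|y|+|v|)<\infty$.*

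*Proof.* Let $z(x)=(z_i(x))$ list the entries of $\varphi$, $u$ and $Qx+Gu-b$ as affine functions of $x\in l^2$. Let $x^1$ be optimal, and let $x^2$ be the midpoint of $x^1$ and the given process. Let $Z$ be the space with norm $\sup_i|z_i|/z_i(x^2)$. Then $z(x^1)\in Z$, and $z(x^2)$ is an interior point of the positive cone of $Z$.

The multiplier theorem under Slater's condition (Luenberger, 1969, Section 8.3) gives a positive functional $\Phi$ on $Z$ such that $\Phi(z(x^1))=0$ and $J(x)+\Phi(z(x))\le J_{\rm opt}$ on the affine set $\{x:z(x)\in Z\}$. This affine function is bounded above, so it is constant.

Let $\pi_i\ge0$ be the values of $\Phi$ on the unit vectors. Positivity gives $\pi_iz_i(x^1)=0$ and $\sum\pi_iz_i(x^2)<\infty$. Let $w$ and $v$ consist of the $\pi_i$ attached to $u$ and to the mixed constraints, and put $y=-B^{*-1}(w+G^*v)$. Finitely supported variations of $x$ give (4), and identify the remaining $\pi_i$ with the entries of $-\psi-q$. ■

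## 4. Subexponential Data and One-Dimensional Dynamics

### 4.1. Preliminaries

In this section $A$ is fixed. A *trajectory* is any $x\in l^2(\mathbb Z_+^2,\mathbb R^n)$ with $x(0,\cdot)\ge0$. For any function $x$ write

$$\hat x(t,s)=\big(x(t,s),\ x(t+1,s)-Ax(t,s+1)\big)\in\mathbb R^{2n}$$

Let $\mathcal S$ be the space of triples $\Sigma=(L,\beta,f)$, where $L$ is an invertible $2n\times2n$ matrix and $\beta,f\in X_\omega$. The problem $\Sigma$ is to maximize $J(x)=\sum\langle f,x\rangle$ over the trajectories with

$$z(x):=L\hat x-\beta\ge0$$

A *dual pair* consists of nonnegative square-summable functions $\pi,\chi$ such that

$$J(x)=-\sum\langle\pi,L\hat x\rangle-\sum\langle\chi,x(0,\cdot)\rangle\quad\text{for all }x\in l^2 \tag{13}$$

Its value is $-\sum\langle\pi,\beta\rangle$, and $r_{\rm opt}$ is the infimum of these values.

If $B$ and $Q$ are invertible, then (1)–(3) has this form. Here $L$ maps $(x,Dx+Bu)$ to $(u,Qx+Gu)$, $\beta=(0,b)$, and $f$ is $p$ with $q$ added at $t=0$. Dual solutions correspond to dual pairs through $\pi=(w,v)$ and $\chi=-\psi-q$. One direction is (6). The other follows by testing (13) with finitely supported $x$.

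We use the following terms.

- A trajectory is *$\varepsilon$-admissible* if $z(x)\ge-\varepsilon|\hat x|\mathbf 1$ everywhere.
- A trajectory is *strictly admissible* if $z(x)\ge c(|\hat x|+\omega)\mathbf 1$ for some $c>0$.
- A dual pair is *strict* if $\pi\ge c(|\pi|+\omega)\mathbf 1$ for some $c>0$.

**Lemma 4.** *Let $\mathcal O$ be an open neighbourhood of $\Sigma$ in $\mathcal S$.*

(a) *There are $\varepsilon>0$ and a nonempty open $\mathcal O'\subset\mathcal O$ such that every $\varepsilon$-admissible trajectory of $\Sigma$ is strictly admissible for all problems in $\mathcal O'$.*

(b) *If $\Sigma$ has a dual pair, there is a nonempty open subset of $\mathcal O$ on which strict dual pairs exist and $r_{\rm opt}$ is bounded above.*

*Proof.* Let $R=I+\tau\mathbf 1\mathbf 1^*$ with a small $\tau>0$. Then $R\xi\ge\tau|\xi|\mathbf 1$ for $\xi\ge0$.

(a) Put $L_1=RL$ and $\beta_1=R\beta-\tau\omega\mathbf 1$. Taking $\xi=z(x)+\varepsilon|\hat x|\mathbf 1$, we get

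$$L_1\hat x-\beta_1\ge\big(\tau|z(x)|+\tau\omega-C\varepsilon|\hat x|\big)\mathbf 1$$

Since $L$ is invertible, $|\hat x|+\omega\le C(|z(x)|+\omega)$. For small $\varepsilon$ the right-hand side is therefore at least $c(|\hat x|+\omega)\mathbf 1$, with $c$ independent of $x$. This persists, with $c/2$ in place of $c$, near $(L_1,\beta_1,f)\in\mathcal O$.

(b) Put $L_1=R^{-1}L$ and $\pi_1=R\pi+\tau\omega\mathbf 1$, and define $f_1$ by

$$\sum\langle f_1,x\rangle=J(x)-\tau\sum\omega\langle\mathbf 1,L_1\hat x\rangle$$

Then $\|f_1-f\|_\omega=O(\tau)$, and $(\pi_1,\chi)$ is a strict dual pair for $(L_1,\beta,f_1)\in\mathcal O$. For a nearby $(L',\beta',f')$ define $\pi'$ by

$$L'^*\pi'=L_1^*\pi_1-(f'-f_1,0)$$

Then $(\pi',\chi)$ satisfies (13) for that problem, and $|\pi'-\pi_1|$ is at most a small multiple of $|\pi_1|+\omega$. Thus these pairs are strict and their values are bounded. ■

The next lemma is the classical equality of the dual value and the subvalue (Duffin, 1956; Anderson and Nash, 1987). We include the short proof.

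**Lemma 5.** *If $\Sigma$ is feasible and has a dual pair, then for every $\delta>0$ there is a trajectory $x$ such that $J(x)\ge r_{\rm opt}-\delta$ and the negative part of $z(x)$ has $l^2$ norm at most $\delta$.*

*Proof.* Otherwise $(0,r_{\rm opt})$ lies outside the closure of the convex set

$$\{(\xi,j)\in l^2\times\mathbb R:\ z(x)\ge\xi,\ J(x)\ge j\text{ for some trajectory }x\}$$

A strictly separating functional has nonnegative coefficients. Its coefficient of $j$ is positive because $\Sigma$ is feasible. Hence there are $\pi\ge0$ and $r'<r_{\rm opt}$ with $J(x)+\sum\langle\pi,z(x)\rangle\le r'$ for all trajectories. These form a cone, so (13) holds with some $\chi\ge0$. Taking $x=0$ shows that this pair has value at most $r'$, a contradiction. ■

**Lemma 6.** *Let $\rho=1$ or $A=0$. Suppose that $\Sigma$ has a strictly admissible trajectory $x^0$ and a strict dual pair $(\pi,\chi)$. Then there is a number $M$ such that, for every $\varepsilon>0$, some $\varepsilon$-admissible trajectory $x$ satisfies $J(x)\ge r_{\rm opt}-\varepsilon$ and $\sum\omega|x|\le M$.*

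*Proof.* Put $m=|\hat x^0|+\omega$ and $z^0=z(x^0)$, so that $c_0m\mathbf 1\le z^0\le Cm\mathbf 1$ with $c_0>0$. For a trajectory $x$ let $\Lambda_x(t,s)$ be $\langle\pi,z(x)\rangle$, with $\langle\chi(s),x(0,s)\rangle$ added when $t=0$. By (13), $J(x)+\sum\Lambda_x$ is constant.

For $\delta\in(0,1)$ take $x^\delta$ from Lemma 5, and put $z^\delta=z(x^\delta)$ and $d=x^\delta-x^0$. The sum $\sum\Lambda_{x^\delta}$ is bounded above, and the negative entries of $z^\delta$ contribute at most $C\delta$ to it in absolute value. Strictness of the dual pair and the identity $L\hat d=z^\delta-z^0$ give

$$\sum(|\pi|+\omega)|\hat d|\le C\quad\text{uniformly in }\delta \tag{14}$$

*Step 1: damping.* Let $h=\vartheta d$, where $\vartheta=(1-\alpha)\sigma^{t+s}$, $0<\alpha<1$ and $1/2<\sigma<1$. Then $x^0+h$ is a trajectory. We have $|\hat h|\le\vartheta|\hat d|$ and $|\hat h-\vartheta\hat d|\le2(1-\sigma)|\hat h|$. Therefore

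$$|L\hat h-\vartheta(z^\delta-z^0)|\le2\|L\|(1-\sigma)|\hat h| \tag{15}$$

It follows that

$$\Lambda_{x^0+h}\le\vartheta\Lambda_{x^\delta}+(1-\vartheta)\Lambda_{x^0}+C(1-\sigma)|\pi||\hat d|$$

Since $\sum\vartheta\Lambda_{x^\delta}\le\sum\Lambda_{x^\delta}+C\delta$, we obtain from (14)

$$J(x^0+h)\ge r_{\rm opt}-C\delta-\sum(1-\vartheta)\Lambda_{x^0}-C(1-\sigma)$$

Fix $\alpha$ with $\alpha\sum\Lambda_{x^0}<\varepsilon/4$, and put $\varepsilon_1=\min(\varepsilon,\alpha c_0/2)$. Then fix $\sigma$ so close to $1$ that $J(x^0+h)\ge r_{\rm opt}-\varepsilon/2-C\delta$ and $2\|L\|(1-\sigma)\le\varepsilon_1/4$. As $z^\delta\ge-\delta\mathbf 1$, inequality (15) gives

$$L\hat h\ge-\vartheta z^0-\big(\vartheta\delta+\tfrac14\varepsilon_1|\hat h|\big)\mathbf 1 \tag{16}$$

Since $|\hat g|-m\le|\hat x^0+\hat g|$, a trajectory $x^0+g$ is $\varepsilon$-admissible if at every point

$$z^0+L\hat g\ge\varepsilon_1(m-|\hat g|)\mathbf 1 \tag{17}$$

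By (16), $g=h$ satisfies (17) wherever $\vartheta\delta\le\varepsilon_1m$. If $\rho=1$, then $\vartheta\le C\omega$ by (7), so this is true everywhere for small $\delta$. Together with (14), this settles the case $\rho=1$.

*Step 2: closing the trajectory.* Now let $A=0$ and $\rho<1$. Then $\hat g(t,s)=(g(t,s),g(t+1,s))$, so different values of $s$ do not interact. Each of the following conditions implies (17):

$$\text{(I)}\ \ \|L\||\hat g|\le\varepsilon_1m,\qquad\qquad\text{(II)}\ \ L\hat g\ge-\varepsilon_1|\hat g|\mathbf 1$$

We choose a large $T$, independently of $\delta$, and then a small $\delta$. Set $g=0$ for $s>T$. For each $s\le T$ we shall construct a square-summable $g(\cdot,s)$ which satisfies (17), equals $h$ for $t\le T$, and obeys

$$\sum_{t\ge T}\omega|g|\le C\sum_{t\ge T}\omega|h| \tag{18}$$

with $C$ depending only on $\omega$. By (14) we then have $\sum\omega|g-h|\le C\sigma^T$, so $x^0+g$ is the required trajectory if $T$ is large.

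Fix $s\le T$ and omit it from the notation. For small $\delta$, the function $h$ satisfies (17) at all $t<T$. Since $\hat h(t)\to0$, there is a first $T_1\ge T$ at which either $h$ satisfies (I) or $|\hat h|\le4\delta/\varepsilon_1$.

For $T\le t<T_1$ we have $\delta<\varepsilon_1|\hat h|/4$ and $m<\|L\||\hat h|/\varepsilon_1$. If $T$ is large, the latter gives $\vartheta z^0\le C\sigma^Tm\mathbf 1\le\frac14\varepsilon_1|\hat h|\mathbf 1$. Hence (16) yields

$$L\hat h(t)\ge-\tfrac34\varepsilon_1|\hat h(t)|\mathbf 1,\qquad T\le t<T_1 \tag{19}$$

If $h$ satisfies (I) at $T_1$, take $g=h$ for $t\le T_1$ and $g=0$ afterwards. This function has all the required properties.

Otherwise $|\hat h(T)|>\varepsilon_1m(T)/\|L\|$, while $|\hat h(T_1)|\le4\delta/\varepsilon_1$. In particular, $T_1>T$ for small $\delta$. Fix $\varepsilon_2\in(0,1/2)$ with $(\|L\|+\varepsilon_1)\varepsilon_2\le\varepsilon_1/4$. By (19), every vector within $\varepsilon_2|\hat h(t)|$ of some $\hat h(t)$, $T\le t<T_1$, satisfies (II).

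We claim that for small $\delta$ there are $T\le t_1<t_2\le T_1$ and $\nu\in[0,1/2]$ such that

$$|h(t_2)-\nu h(t_1)|\le\varepsilon_2|\hat h(t_2-1)| \tag{20}$$

If $|h(t+1)|\le\varepsilon_2|\hat h(t)|$ for some $t\in[T,T_1)$, take $t_1=t$, $t_2=t+1$ and $\nu=0$.

If not, then $|h(t+1)|>\varepsilon_2|h(t)|$ throughout this interval, and $|h(T+1)|$ has a positive lower bound independent of $\delta$. Mark the time $T+1$, and then repeatedly mark the first later time, not exceeding $T_1$, at which $|h|$ is at most half its value at the previous mark. The ratio of consecutive marked values is at least $\varepsilon_2/2$. Since $|h(T_1)|\le4\delta/\varepsilon_1$, the number of marks tends to infinity as $\delta\to0$. By compactness of the unit sphere of $\mathbb R^n$, two marks $t_1<t_2$ have directions $h/|h|$ within $\varepsilon_2$ of each other. Then (20) holds with $\nu=|h(t_2)|/|h(t_1)|$.

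Define

$$g(t)=h(t)\ \ (t<t_2),\qquad g(t)=\nu g(t-t_2+t_1)\ \ (t\ge t_2)$$

For $t\ge T$, the vector $\hat g(t)$ is a nonnegative multiple either of some $\hat h(t')$ with $T\le t'<t_2-1$, or of $(h(t_2-1),\nu h(t_1))$. By (19) and (20) it satisfies (II). Finally, $\nu\le1/2$ and $\omega_{k+j}\le C\omega_k$, so $g$ is square-summable and (18) holds. ■

### 4.2. The Main Result on Generic Duality

**Theorem 2.** *Let $n\ge1$, and let $\rho=1$ or $A=0$. For each $\gamma>0$, the problems which have a gap $r_{\rm opt}-J_{\rm opt}\ge\gamma$ form a nowhere dense subset of $\mathcal P_A$. Hence the problems with a gap form a meagre subset of $\mathcal P_A$.*

*Proof.* We first prove the assertion in $\mathcal S$. Suppose that the corresponding set $\mathcal G\subset\mathcal S$ is dense in a nonempty open set $\mathcal O$. Apply Lemma 4(a) at a point of $\mathcal G\cap\mathcal O$, and then Lemma 4(b) at a point of $\mathcal G$ in the resulting open set. We may thus assume that throughout $\mathcal O$ the hypotheses of Lemma 6 hold and $r_{\rm opt}$ is bounded above.

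Take $\Sigma\in\mathcal G\cap\mathcal O$, with the constant $M$ of Lemma 6. Apply Lemma 4(a) to the part of $\mathcal O$ where $M\|f'-f\|_\omega<\gamma/4$. This gives an open set $\mathcal O'$ and a number $\varepsilon$, which we may take below $\gamma/4$. The trajectory of Lemma 6 is admissible for every $\Sigma'\in\mathcal O'$, so

$$J_{\rm opt}(\Sigma')\ge r_{\rm opt}(\Sigma)-\gamma/2$$

Choosing $\Sigma'\in\mathcal G\cap\mathcal O'$, we obtain $r_{\rm opt}(\Sigma')\ge r_{\rm opt}(\Sigma)+\gamma/2$. Repetition contradicts the upper bound. Thus $\mathcal G$ is nowhere dense.

It remains to pass to $\mathcal P_A$. The problems with invertible $B$ and $Q$ form an open dense subset $\mathcal P'_A$. For $\Pi\in\mathcal P'_A$ and $\beta'\in X_\omega$, let $h\in X_\omega$ solve (2) with $\varphi=0$ and $u=\beta'$. Consider the map

$$(\Pi,\beta')\mapsto\big(L,\ (0,b)+L\hat h,\ f\big)=\big(L,\ (\beta',\,b+Qh+G\beta'),\ f\big)\in\mathcal S$$

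The image problem is $\Pi$ translated by $h$, so feasibility and the size of the gap are preserved. The map is continuous and open. Indeed, $(D,B,Q,G,b,\beta')\mapsto(L,\beta)$ is a homeomorphism onto an open set, and $(p,q)\mapsto f$ is a bounded linear surjection. The preimage of $\mathcal G$ is therefore nowhere dense. This preimage is the product of $X_\omega$ and the set of problems in $\mathcal P'_A$ with a gap at least $\gamma$, which proves the theorem. ■

Theorems 1 and 2 and Baire's theorem give the threshold.

**Corollary 1.** *For $n\ge2$, the set of problems with a gap has an interior point in $\mathcal P$ if and only if $\rho<1$. Its intersection with the slice $A=0$ has no interior point in that slice, for any $\rho$.*

## 5. A Simple Example and Concluding Remarks

If an equality constraint and a free control are allowed, a persistent gap can be seen in a scalar system. Maximize $-\varphi(0)$ subject to

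$$x(t+1,s)=Ax(t,s+1)+u(t,s),\qquad u-\mu x=b,\qquad x(0,s)=\varphi(s)\ge0$$

where $b(0,0)=-1$ and $b=0$ elsewhere. Assume that $0<A<1$ and $1<\mu<1+A$.

For $s\ge1$ we have $x(t,s)\ge\mu^t\varphi(s)$, so $\varphi(s)=0$. Then $x(t,0)=\mu^{t-1}(\mu\varphi(0)-1)$ for $t\ge1$. Hence there is exactly one admissible process, and $J_{\rm opt}=-1/\mu$.

In the dual problem $v$ is free and $w=0$, so $v=-y$. By (4), the functions $Y_t(z)=\sum_sy(t,s)z^s$ satisfy

$$Y_{t-1}(z)=(\mu+Az)Y_t(z),\qquad |z|<1$$

On the interval $-1<z<(1-\mu)/A$ we have $0<\mu+Az<1$, while $Y_t(z)$ is bounded in $t$. Thus each $Y_t$ vanishes on this interval, and hence identically. The only dual solution is $v=0$, and $r_{\rm opt}=0$. The gap is $1/\mu$ throughout the open region of parameters. For $A=0$ and $\mu>1$, in contrast, the solution $y(t,0)=\mu^{-t-1}$, $y(t,s)=0$ for $s\ge1$, closes it.

Three questions remain. Theorem 2 concerns optimal values only, and we have not proved that square-summable optimal solutions exist generically when $\rho=1$. The case $n=1$, $A\ne0$, $\rho<1$ with the inequality constraints (3) is covered by neither theorem. Continuous-discrete systems have not been considered.
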